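# Optimal Parametrization of Hyperbolic Space and its Application to the Euclidean Gradient Update

Claude

*Autonomous unpublished manuscript*

## Abstract

The geodesic update solves the barycenter problem in a hyperbolic ball of radius $D$ at the rate $1-\Omega(1/D)$, whereas the same problem is exponentially ill-conditioned in Poincaré coordinates. This paper determines how much of this gap a better parametrization can close. For the best map from $m$ Euclidean parameters to $\mathbb H^n$, gradient descent with a constant learning rate takes $\exp\big((2(n-1)/m+o(1))D\big)$ iterations to halve the error. The lower bound holds for every parametrization, and a folded parametrization attains it. In the plane, folding reduces the count from at least $e^{2D-o(D)}$, in every rotationally symmetric model, to $e^{D+o(D)}$. Our bounds are uniform in the dimensions. For $n$ at most polynomial in $D$, they show that $\Theta(nD/\log D)$ parameters are necessary and sufficient for convergence in polynomially many iterations.

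## 1 Introduction

### 1.1 Background

Poincaré embeddings [14] and related methods minimize losses built from hyperbolic distances. The simplest such loss is that of the *barycenter problem*,

$$f(p)=\frac1{2\nu}\sum_{i=1}^{\nu}d(p,q_i)^2,\qquad q_1,\dots,q_\nu\in B_D, \tag{1}$$

where $B_D\subset\mathbb H^n$ is the closed ball of radius $D$ about the origin $o$. Enokida, Suzuki and Yamanishi [4] used this problem to compare update rules. They showed that the geodesic update contracts the loss gap by a factor $1-\Omega(1/D)$ per step. They also observed that the smoothness constant in the coordinates of the Poincaré disk is exponential in $D$, which puts the Euclidean gradient update at a disadvantage.

That comparison concerns one coordinate system. We are free to write $p=\varphi(\theta)$ for any map $\varphi$, with any number $m\ge n$ of parameters, and to run

$$\theta_{t+1}=\theta_t-\eta\,\nabla(f\circ\varphi)(\theta_t). \tag{2}$$

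This is what happens when a point is stored as a tangent vector [13] or produced by a Euclidean network. We ask how fast (2) becomes when $\varphi$ is chosen as well as possible.

### 1.2 Contribution of This Paper

Let $T^*(n,m,D)$ be the number of iterations in which (2), with the best $\varphi$ and $\eta$, halves the distance to the solution of every problem (1) from every start over $B_D$. Throughout, $m\ge n\ge2$, $D\ge 3$, and

$$\alpha:=\frac{(n-1)D}{m}.$$

We prove that, with an absolute implied constant,

$$2\alpha-2\log (2D)-6\;\le\;\log T^*(n,m,D)\;\le\;2\alpha+O\Big(\sqrt{\alpha\log(mD)}+\log(mD)\Big). \tag{3}$$

**a) Lower Bound for Every Parametrization.** The left side of (3) turns the comparison of constants in [4] into a bound on iterations that no change of variables can avoid. With a bounded number of parameters, the advantage of the geodesic update is always exponential.

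**b) Construction of a Parametrization Attaining the Bound.** The right side of (3) is the main work. We fold thin neighborhoods of the ideal boundary until they nearly fill the parameter space. Without extra parameters, this lowers the exponent of the rotationally symmetric models from at least $2D$ to $2(1-1/n)D$. With of order $nD/\log D$ parameters, it removes the exponential dependence.

These results concern the plain update (2). The natural gradient, line search and adaptive methods rescale the step according to the current point, and (3) does not apply to them.

### 1.3 Related Work

The closest works analyze one parametrization at a time. Besides [4], Lezcano-Casado [11] bounds the smoothness of a loss pulled back by the exponential map, and Martínez-Rubio [12] optimizes in coordinates in which geodesics are straight. In hyperbolic space, both obtain constants exponential in the radius. Mishne et al. [13] compare the Poincaré, Lorentz and tangent-space parametrizations. Levin, Kileel and Boumal [10] treat general parametrizations, but study critical points and local minima rather than rates. We know of no earlier rate bound valid for all parametrizations of $\mathbb H^n$, and of no earlier fixed parametrization for which (2) needs only polynomially many iterations.

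Oracle lower bounds for geodesically convex optimization were proved in [7, 3] and recently made tight for Lipschitz functions in [2, 17]. They apply to far more algorithms than (2), and they are polynomial in the radius.

Our proofs borrow several geometric ideas. Lemma 1 is the usual volume argument against low-dimensional Euclidean embeddings of trees (see [5]), applied to a Lipschitz quotient map in the sense of [1]. Folding a thin strip into a square with bounded distortion underlies Guth's snake maps [6]. Romney and Vellis [16] iterate folds to obtain quasisymmetric maps of Euclidean space that send a line to a snowflake. We need in addition a boundary of any dimension, control of second derivatives, and constants polynomial in $m$, so we give the construction in full.

## 2 Hyperbolic Space and its Parametrizations

### 2.1 Half-Space Model of Hyperbolic Space

We write $p=(x,y)\in\mathbb R^{n-1}\times(0,\infty)$ and call $y$ the *height* of $p$. The symbol $|\cdot|$ denotes Euclidean vector and operator norms. A tangent vector $v$ has hyperbolic norm $\|v\|=|v|/y$. The origin is $o=(0,1)$, and

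$$2\cosh d(o,p)=(1+|p|^2)/y. \tag{4}$$

The Christoffel symbols satisfy $|\Gamma(v,v)|=|v|^2/y$.

At distance $r$ from $q$, the gradient of $\frac12d(\cdot,q)^2$ has norm $r$ and points away from $q$. The Hessian has eigenvalue $1$ in that direction and $r\coth r\le r+1$ in the orthogonal directions [15]. Hence (1) is geodesically $1$-strongly convex and has a unique minimizer $p_{opt}\in B_D$.

Since $\sinh(r+a)\ge e^a\sinh r$, we have $\operatorname{vol}B_r/\operatorname{vol}B_a\ge e^{(n-1)(r-a)}$ for $0<a\le r$. The balls of radius $a$ about a maximal $a$-separated subset of $B_r$ cover $B_r$. Therefore

$$B_r\text{ contains at least }e^{(n-1)(r-a)}\text{ points at mutual distances}\ge a. \tag{5}$$

### 2.2 Parametrizations and their Scales

**Definition 1.** A *parametrization of $B_D$ with $m$ parameters* is a $C^2$ map $\varphi$ from an open subset of $\mathbb R^m$ to $\mathbb H^n$, whose image contains $B_D$, such that $\varphi^{-1}(B_D)$ is closed in $\mathbb R^m$. Its *scales* at $\theta$ are the $n$ singular values of $\partial\varphi(\theta)/y$, where $\partial\varphi$ is the Jacobian matrix and $y$ is the height of $\varphi(\theta)$.

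We say that $\theta$ lies *over* $\varphi(\theta)$. The closedness condition is automatic for maps defined on all of $\mathbb R^m$ and for inverses of global charts. Volume growth forces the scales to vary.

**Lemma 1.** *If the scales of a parametrization lie in $[\sigma_-,\sigma_+]\subset(0,\infty)$ at every $\theta$ over the interior of $B_D$, then*

$$\sigma_+/\sigma_-\ge e^{(n-1)(D-3)/m}/D.$$

See Appendix B.1 for a proof.

### 2.3 Difficulties in Attaining the Volume Bound

The familiar models are far from this bound. Call a chart *rotationally symmetric* if it sends $\operatorname{Exp}_o(ru)$ to $\rho(r)u$ for unit vectors $u$, with $\rho$ increasing and $\rho(0)=0$. The Poincaré and Klein balls, the spatial coordinates of the Lorentz model, and the tangent space at $o$ are examples.

The scales of the inverse chart are $1/\rho'(r)$ and $\sinh r/\rho(r)$. If they lie in $[\sigma_-,\sigma_+]$ for $r<D$, then $\rho(r)\le r/\sigma_-$, and so

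$$\sigma_+/\sigma_-\ge\sinh D/D. \tag{6}$$

The obvious use of extra parameters does not help. Put $k=n-1$ and $l=m-k$. The map $(x,z)\mapsto(x,|z|)$ on $\mathbb R^k\times(\mathbb R^l\setminus\{0\})$ has all scales equal to $1/|z|$. They vary by $e^D$ between the heights $e^{-D}$ and $1$, because most of the hyperbolic volume comes from a very thin neighborhood of the plane $z=0$.

### 2.4 Folded Parametrization

We therefore fold that neighborhood. One fold lengthens one of the $k$ directions along the plane by a factor $b$, and thins one of the $l$ directions across it by about the same factor. After $J$ folds, shared evenly, the directions have been lengthened by $b^{J/k}$ and thinned by $b^{J/l}$. To reach depth $R$ we need $b^{J/k}b^{J/l}=e^R$. Only the thinning changes the scale, which thus varies by $b^{J/l}=e^{kR/m}$. The next theorem makes this count rigorous.

**Theorem 1.** *There is an absolute constant $C\ge1$ with the following property. Let $R\ge3$ and $b\ge N\ge CmR$, and define $E$ and $K$ by*

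$$E=b^{C},\qquad \log K=\frac{(n-1)R}{m}\Big(1+\frac{3\log N}{\log b}\Big)+8\log b .$$

*There is a smooth map $\varphi:\mathbb R^m\to\mathbb H^n$ whose image contains $B_R$, such that for each $\theta$ over $B_R$ some $\kappa\in[1,K]$ satisfies:*

1. *all scales of $\varphi$ at $\theta$ lie in $[\kappa/E,\;E\kappa]$;*
2. *$|\partial^2\varphi(\theta)|/y\le E\kappa^2$, where $y$ is the height of $\varphi(\theta)$.*

**Remark 1.** The bounds hold on the entire preimage of $B_R$. The update (2) will therefore need no special initialization, projection or penalty term.

**Remark 2.** The scales at any one point agree up to $E^2$, however large $K$ is. This is what keeps the iterates inside $B_R$.

The proof is in Appendix A.

## 3 Theoretical Analysis

**Definition 2.** Let $\varphi$ be a parametrization of $B_D$ and let $\eta>0$. The *halving time* $T(\varphi,\eta)$ is the least $T$ such that, for every problem (1) and every $\theta_0$ over $B_D$, the iterates (2) are defined up to time $T$ and

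$$d(\varphi(\theta_T),p_{opt})\le\tfrac12\,d(\varphi(\theta_0),p_{opt}).$$

It is infinite if there is no such $T$. We let $T^*(n,m,D)$ be its infimum over $\eta$ and over all parametrizations with $m$ parameters.

### 3.1 Lower Bound for the Euclidean Gradient Update

A single learning rate must be stable where the scale is largest and must make progress where it is smallest.

**Lemma 2.** *If $T=T(\varphi,\eta)$ is finite, then every scale $\sigma$ of $\varphi$ over the interior of $B_D$ satisfies $1/(2T)\le\eta\sigma^2\le2$.*

**Theorem 2.** *For every parametrization of $B_D$ with $m$ parameters and every $\eta>0$,*

$$T(\varphi,\eta)\ge\max\Big\{\frac{e^{2\alpha-6}}{4D^2},\ \frac D4\Big\}.$$

No smoothness constant and no restriction on $\eta$ are assumed here. For rotationally symmetric charts, Lemma 2 and (6) give the stronger bound

$$T(\varphi,\eta)\ge\frac{\sinh^2D}{4D^2}. \tag{7}$$

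Definition 2 asks for convergence from every start. Under the usual step size condition, the same exponent appears for one prescribed start.

**Proposition 1.** *Let $D\ge4$, $\varphi:\mathbb R^m\to\mathbb H^n$ and $\varphi(\theta_0)=o$. Suppose that, for each $q\in B_D$, the function $F_q=\frac12d(\varphi(\cdot),q)^2$ has an $L$-Lipschitz gradient. Suppose also that $T$ gradient steps on $F_q$ from $\theta_0$ achieve $d(\varphi(\theta_T),q)\le1$, with learning rates in $[0,1/L]$ that may depend on $q$ and $t$. Then*

$$1+D\sqrt T\ge e^{(n-1)(D-4)/m}.$$

### 3.2 Convergence in the Folded Parametrization

**Theorem 3.** *There are a smooth parametrization $\varphi:\mathbb R^m\to\mathbb H^n$ of $B_D$, a learning rate $\eta>0$ and a number*

$$\tau\le\exp\Big(2\alpha+O\big(\sqrt{\alpha\log(mD)}+\log(mD)\big)\Big)$$

*such that, for every problem (1) and every $\theta_0$ over $B_D$, the points $p_t=\varphi(\theta_t)$ satisfy*

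$$f(p_t)-f(p_{opt})\le(1-1/\tau)^t\,\big(f(p_0)-f(p_{opt})\big).$$

*The halving time $T(\varphi,\eta)$ obeys a bound of the same form as $\tau$. The implied constants are absolute.*

Theorems 2 and 3 together give (3).

### 3.3 Comparison with the Geodesic Update

**Corollary 1.** *For fixed $m\ge n\ge2$,*

$$\lim_{D\to\infty}\frac{\log T^*(n,m,D)}{D}=\frac{2(n-1)}m .$$

The geodesic update needs only polynomially many steps, so this limit is the exact exponent of its advantage. For $m=n=2$ it equals $1$, while (7) gives at least $2$ for the Poincaré disk.

**Corollary 2.** *Let $n$ and $m\ge n$ depend on $D$, with $n\le D^{O(1)}$. Then $T^*(n,m,D)\le D^{O(1)}$ if and only if $m=\Omega(nD/\log D)$.*

Enough parameters thus bring the Euclidean update within a polynomial of the geodesic update. By the term $D/4$ in Theorem 2, no number of parameters makes it sublinear in $D$. All results of this section are proved in Appendix B.

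## 4 Conclusion and Future Work

We have found the exact exponential cost of the Euclidean gradient update on hyperbolic space. It is set by the logarithm of the volume per parameter, and folding attains it.

Several questions remain. We do not know whether the term $\sqrt{\alpha\log(mD)}$ in (3) can be removed, what the best polynomial is for large $m$, or what exponent momentum can achieve. Our construction also uses one fixed planar isotopy that is not given by a closed formula. A numerically stable version would be needed before it could be tried in embedding tasks.

## A Appendix: Derivation of the Folded Parametrization

This appendix proves Theorem 1. We write $X\lesssim X'$ if $X\le b^{O(1)}X'$ with an absolute exponent, and $X\approx X'$ if this holds in both directions. The constant $C$ is chosen last, so $b$ and $N$ may be assumed larger than any absolute constant.

### A.1 A Fold in the Plane

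**Lemma 3.** *There are absolute constants $C_0,\delta>0$ such that, for each $b\ge C_0$, there is a smooth family $(g_s)_{0\le s\le1}$ of diffeomorphisms of $\mathbb R^2$ with these properties.*

1. *$g_s(x,z)=(x/b,z)$ if $s=0$ or $|z|\ge2b$.*
2. *The first and second derivatives of $g_s(x,z)$ and $g_s^{-1}(x,z)$ with respect to $(s,x,z)$ are $\lesssim1$.*
3. *If $|z|\le\delta$, the singular values of $\partial g_1(x,z)$ lie in $[1-C_0|z|,\,1+C_0|z|]$.*

*Proof.* We first build one fold, independent of $b$. Let $\gamma=(\gamma_1,\gamma_2)$ be a square wave between the levels $\pm3$, with smoothly rounded corners. We give it unit speed, with $\gamma(t+P)=\gamma(t)+(1,0)$, and take it to be vertical wherever $|\gamma_2|\le2$. Let $\gamma^\perp$ be its left unit normal. For some $\delta\le1/4$, the map

$$V(t,z)=\gamma(t)+z\gamma^\perp(t)$$

embeds the strip $|z|\le2\delta$.

In the cylinder $(\mathbb R/\mathbb Z)\times\mathbb R$, the curve $\gamma$ is a circle isotopic to $(\mathbb R/\mathbb Z)\times\{0\}$. We use two standard facts [8, Chapters 4 and 8]. An isotopy of a compact submanifold extends to a compactly supported ambient isotopy. Closed tubular neighborhoods are unique up to such isotopies and orthogonal bundle maps; here the bundle map is the identity, because $V$ preserves orientation.

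Lifting to the plane, we obtain a smooth family $h_s$ of diffeomorphisms with:

- $h_s(t+P,z)=h_s(t,z)+(1,0)$;
- $h_s(t,z)=(t/P,z)$ if $s=0$ or if $|z|$ exceeds an absolute constant;
- $h_1=V$ for $|z|\le\delta$.

By periodicity and compactness, the first and second derivatives of $h_s$ and $h_s^{-1}$ are bounded by absolute constants.

Next we lengthen the vertical segments. Fix a smooth nondecreasing $\beta$ that equals $-\frac12$ on $(-\infty,-1]$ and $\frac12$ on $[1,\infty)$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and has $|\chi'|\le2$. Put

$$\zeta(Z)=Z+\frac{b-P}2\,\beta(Z)\,\chi(Z/b),\qquad \lambda(t)=\int_0^t\zeta'(\gamma_2(t'))\,dt' .$$

Then $\frac12\le\zeta'\le O(b)$, and $\zeta'(Z)=1$ for $1\le|Z|\le b$. The curve crosses the strip $|Z|\le1$ twice per period, so $\lambda(t+P)=\lambda(t)+b$. In particular $|\lambda^{-1}(x)-Px/b|\le P$. Define

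$$\zeta_s(Z)=(1-s)Z+s\zeta(Z),\qquad \xi_s(x,z)=(1-s\chi(z))\frac{Px}b+s\chi(z)\lambda^{-1}(x),$$

$$g_s(x,z)=(\mathrm{id}\times\zeta_s)\big(h_s(\xi_s(x,z),z)\big).$$

We have $\zeta_s'\ge\frac12$ and $\partial_x\xi_s\ge\Omega(1/b)$, so each of the three factors of $g_s$ is a diffeomorphism. Property 1 follows by substitution. Each factor has first and second derivatives $\lesssim1$ and Jacobian determinant $\gtrsim1$, which gives property 2.

For property 3, let $|z|\le\delta$ and $t=\lambda^{-1}(x)$, so that $g_1(x,z)=(\mathrm{id}\times\zeta)(V(t,z))$.

If $|\gamma_2(t)|<2$, then locally $g_1=(\text{const}\pm z,\ \zeta(\gamma_2(t)))$. The second entry has $x$-derivative $\zeta'\gamma_2'/\lambda'=\pm1$, so $\partial g_1$ is orthogonal.

If $|\gamma_2(t)|\ge2$, then $\lambda'(t)=1$, and $\zeta'=1$ at the second coordinate of $V(t,z)$. Thus $\partial g_1=\partial V$. Its singular values are $1$ and $1+O(|z|)$, because $\gamma$ has bounded curvature. ∎

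### A.2 A Chain of Folds

Write points of $\mathbb R^m$ as $(x,z)\in\mathbb R^k\times\mathbb R^l$, with $k=n-1$ and $l=m-k$. Put

$$\varepsilon=1/N,\qquad Q=2bN^2,\qquad \kappa_j=Q^{j/l},\qquad y_j=b^{-j/k}Q^{-j/l}.$$

Let $J$ be the least integer with $y_J\le e^{-R}/b$. Then

$$J\le\frac{R+\log b}{(\log b)/k+(\log Q)/l}+1\le kR+k+1\le N .$$

Since $b\le Q\le bN^3\le b^4$, the first of these inequalities gives

$$\log\kappa_J\le(R+\log b)\,\frac km\,\frac{\log Q}{\log b}+\log Q\le\log K. \tag{8}$$

Note that $m,R,J,N,Q\lesssim1$.

The $j$-th fold, for $1\le j\le J$, acts on the coordinates $x_{i(j)}$ and $z_{c(j)}$, where $i(j)\equiv j \pmod k$ and $c(j)\equiv j\pmod l$.

To record the thinning, let $W_0$ be the $l\times l$ identity matrix. Obtain $W_j$ from $W_{j-1}$ by multiplying the $c(j)$-th diagonal entry by $Q$, and then the whole matrix by $1+3\varepsilon$. Put $|z|_j=|W_jz|$. Since $(1+3\varepsilon)^J\le e^3$, every diagonal entry of $W_j$ is $\approx\kappa_j$. Thus

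$$|z|_j\approx\kappa_j|z|,\qquad (1+3\varepsilon)|z|_{j-1}\le|z|_j\le2Q\,|z|_{j-1}. \tag{9}$$

As $\varepsilon<1/6$, the inequality $|z|_j\le1$ implies $|z|_{j-1}<1-2\varepsilon$.

Fix $j$ and write $i=i(j)$, $c=c(j)$, $w=(W_{j-1})_{cc}$ and $\rho=\varepsilon/(2bw)$. Let $z'$ be $z$ with its $c$-th entry set to zero. Let $s(z')\in[0,1]$ be a smooth function of $|z'|_{j-1}$ that equals $1$ up to $1-2\varepsilon$ and vanishes from $1-\varepsilon$ on. We take its first two derivatives in that variable to be $O(N^2)$. Define $G_j:\mathbb R^m\to\mathbb R^m$ by

$$(x_i,z_c)\longmapsto\rho\,g_{s(z')}(x_i/\rho,\ z_c/\rho),$$

with all other coordinates unchanged. This is a diffeomorphism, and its inverse has the same form with $g_s^{-1}$ in place of $g_s$.

**Lemma 4.**

1. *Where $|z|_{j-1}\ge1$, the map $G_j$ only divides $x_i$ by $b$. It maps the set $\{|z|_{j-1}\le1\}$ onto itself.*
2. *Where $|z|_j\le1$, the singular values of $\partial G_j$ lie in $[1-C_0\varepsilon,1+C_0\varepsilon]$.*
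3. *Everywhere, $|\partial G_j^{\pm1}|\lesssim1$ and $|\partial^2G_j^{\pm1}|\lesssim\kappa_j$.*

*Proof.* If $|z|_{j-1}\ge1$, then $|z'|_{j-1}\ge1-\varepsilon$ or $w|z_c|\ge\varepsilon$. In the first case $s=0$, and in the second $|z_c|/\rho\ge2b$. Either way Lemma 3(1) applies. The bijection $G_j$ thus maps $\{|z|_{j-1}>1\}$ onto itself, and so it does the same for the complement.

If $|z|_j\le1$, then $s=1$ near $z$. Also $Qw|z_c|\le1$, so $|z_c|/\rho\le2b/(Q\varepsilon)=\varepsilon\le\delta$. Lemma 3(3) gives the second claim.

Finally, $1/\rho\approx\kappa_j$, $|\partial s|\lesssim\kappa_j$ and $|\partial^2s|\lesssim\kappa_j^2$. The third claim follows from Lemma 3(2) and the chain rule. ∎

Put $\Psi=G_1\circ\dots\circ G_J$. For $0\le j<J$, the *$j$-th shell* is the set of $z$ with

$$|z|_j\le1<|z|_{j+1}.$$

Let $H_j=G_{j+1}^{-1}\circ\dots\circ G_1^{-1}$.

**Lemma 5.** *Let $\theta=\Psi(x,z)$ with $z$ in the $j$-th shell. Near $\theta$ we have $\Psi^{-1}=(\Lambda_j\times\mathrm{id})\circ H_j$, where $\Lambda_j$ is a diagonal $k\times k$ matrix with entries $\approx b^{(J-j)/k}$. The singular values of $\partial H_j(\theta)$ are $\approx1$, and $|\partial^2H_j(\theta)|\lesssim\kappa_j$.*

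*Proof.* Follow $(x,z)$ through $G_J,G_{J-1},\dots,G_1$.

For $h\ge j+2$ we have $|z|_{h-1}>1$. By Lemma 4(1), $G_h$ then only divides $x_{i(h)}$ by $b$, in a whole neighborhood of the point. Each index $i$ occurs among these $h$ a number of times within $2$ of $(J-j)/k$. This proves the first statement.

The map $G_{j+1}$ receives a point of $\{|z|_j\le1\}$ and returns one. By Lemma 4(1) and downward induction, each $G_h$ with $h\le j$ receives a point of $\{|z|_h\le1\}$, so Lemma 4(2) applies to it. There are at most $N=1/\varepsilon$ such factors. Hence any product of their Jacobians has singular values in $[e^{-2C_0},e^{C_0}]$.

The only other factor of $H_j$ is $G_{j+1}^{-1}$, which Lemma 4(3) controls. So every product of consecutive Jacobians in $H_j$ has singular values $\approx1$. By the chain rule, $\partial^2H_j$ is a sum of $j+1$ terms, each consisting of one $\partial^2G_h^{-1}$ and three such products. Each term is $\lesssim\kappa_h\lesssim\kappa_j$. ∎

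### A.3 The Height Function

Choose a smooth nondecreasing $\omega:[0,\infty)\to[0,3Q]$ with $|\omega'|,|\omega''|\lesssim1$. We require that it vanishes on $[0,1-\varepsilon]$, equals $t$ for $t\in[1,2Q]$, and is constant on $[3Q,\infty)$. Define the smooth positive function

$$Y(z)=y_J+\sum_{h=0}^Jy_h\,\omega(|z|_h).$$

**Lemma 6.** *If $|z|_0>1$ then $Y(z)\ge1$, and if $|z|_J\le1$ then $Y(z)\le2y_J$. On the $j$-th shell,*

$$Y\approx y_j,\qquad|\nabla Y|\approx y_j\kappa_j,\qquad|\partial^2Y|\lesssim y_j\kappa_j^2 .$$

*Proof.* The term $h=0$ gives the first claim. If $|z|_j\le1$, all terms with $h<j$ vanish near $z$. With $j=J$, this gives the second claim.

Let $z$ be in the $j$-th shell. By (9), $1<|z|_{j+1}\le2Q$ and $|z|\approx1/\kappa_j$. Since $y_h$ decreases and $y_{j+1}\approx y_j$,

$$y_{j+1}\le Y(z)\le3Q(J+2)\,y_j$$

shows that $Y\approx y_j$.

A term contributes to the derivatives of $Y$ only if $h\ge j$ and $\frac12\le|z|_h\le3Q$. For such $h$, (9) gives $\kappa_h\approx\kappa_j$. Its first and second derivatives are therefore $\lesssim y_j\kappa_j$ and $\lesssim y_j\kappa_j^2$. Summing over $h$ gives the upper bounds.

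For the lower bound on the gradient,

$$z\cdot\nabla Y(z)=\sum_hy_h\,\omega'(|z|_h)\,|z|_h\ge y_{j+1},$$

because no term is negative. Divide by $|z|$. ∎

### A.4 From a Slab to a Ball

The heights in $B_R$ range over $[e^{-R},e^R]$. Covering that whole range by folds would double the exponent. We avoid this with the diffeomorphism $S(p)=e^{|p|^2}p$ of the half-space.

**Lemma 7.** *If $p=(x,y)$ and $S(p)\in B_R$, then $|p|^2\le R+1$ and $y\ge e^{-R}/6$.*

*Proof.* By (4),

$$1+|S(p)|^2\le2e^R\,e^{|p|^2}y\le2e^R|S(p)|,$$

so $|S(p)|\le2e^R$. If $|p|\ge1$, this yields $e^{|p|^2}\le2e^R$, and the first claim follows. The first inequality also gives $2e^Ry\ge e^{-|p|^2}+|p|^2e^{|p|^2}\ge1/e$. ∎

*Proof of Theorem 1.* For $(x,z)=\Psi^{-1}(\theta)$, define

$$\psi(\theta)=(R+1)\big(b^{-J/k}x,\ Y(z)\big),\qquad\varphi=S\circ\psi .$$

By Lemma 7, the points of $S^{-1}(B_R)$ have heights in $[e^{-R}/6,\sqrt{R+1}]$. Since $b>12(R+1)$, this interval lies strictly between $2(R+1)y_J$ and $R+1$. Lemma 6 now has two consequences. The image of $\varphi$ contains $B_R$, because $Y$ takes every value in $[2y_J,1]$ and $x$ is arbitrary. And if $\varphi(\theta)\in B_R$, then $z$ lies in some shell, say the $j$-th.

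Near such a $\theta$, Lemma 5 gives $\psi=(R+1)\,\pi_j\circ H_j$, where

$$\pi_j(x,z)=(b^{-J/k}\Lambda_jx,\ Y(z)).$$

The Jacobian of $\pi_j$ is block diagonal. Its $n$ singular values are $|\nabla Y|$ and $k$ numbers $\approx b^{-j/k}=y_j\kappa_j$. By Lemmas 5 and 6, the scales of $\psi$ at $\theta$ are $\approx\kappa_j$. Likewise $|\partial^2\psi|/y\lesssim\kappa_j^2$, where $y$ is the height of $p=\psi(\theta)$.

The height of $\varphi(\theta)$ is $e^{|p|^2}y$. Direct differentiation gives $\partial S=e^{|p|^2}(I+2pp^\top)$ and $|\partial^2S|\le6(1+|p|)^3e^{|p|^2}$. Hence

$$\frac{\partial\varphi}{e^{|p|^2}y}=(I+2pp^\top)\frac{\partial\psi}y,\qquad
\frac{|\partial^2\varphi|}{e^{|p|^2}y}\le(1+2|p|^2)\frac{|\partial^2\psi|}y+6(1+|p|)^3\,y\Big(\frac{|\partial\psi|}y\Big)^2 .$$

Since $y\le|p|\le\sqrt{R+1}\lesssim1$, the estimates for $\psi$ carry over to $\varphi$. Take $\kappa=\kappa_j$, which lies in $[1,K]$ by (8). Finally, take $C$ larger than the absolute constants and exponents used above. ∎

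## B Appendix: Proofs

### B.1 Lower Bounds

We write $M=M(\theta):\mathbb R^m\to T_{\varphi(\theta)}\mathbb H^n$ for the differential of $\varphi$, and $M^\top$ for its adjoint. The scales are the square roots of the eigenvalues of $MM^\top$.

*Proof of Lemma 1.* Choose $\theta_o$ over $o$. For $q\in B_{D-1}$, let $\gamma$ be the unit-speed geodesic from $o$ to $q$, and solve

$$\dot\theta=M^\top(MM^\top)^{-1}\dot\gamma,\qquad\theta(0)=\theta_o .$$

The solution lies over $\gamma$ and has speed at most $1/\sigma_-$. It stays in a bounded part of the closed set $\varphi^{-1}(B_{D-1})$, so it exists along all of $\gamma$. We obtain $\theta_q$ over $q$ with $|\theta_q-\theta_o|\le(D-1)/\sigma_-$.

Along a unit-speed segment from $\theta_q$, the image moves at speed at most $\sigma_+$ while it is in the interior of $B_D$. Since $\varphi^{-1}(B_D)$ is closed, the segment cannot leave the domain of $\varphi$ during that time. So $\varphi$ maps the open ball of radius $1/\sigma_+$ about $\theta_q$ into the open unit ball about $q$.

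By (5), there are at least $e^{(n-1)(D-3)}$ points $q\in B_{D-1}$ at mutual distances at least $2$. Their Euclidean balls are disjoint and lie within distance $D/\sigma_-$ of $\theta_o$. Comparing volumes in $\mathbb R^m$ gives $e^{(n-1)(D-3)}\le(D\sigma_+/\sigma_-)^m$. ∎

*Proof of Lemma 2.* Let $\theta$ lie over an interior point $p$ of $B_D$.

First, $M$ is onto. Otherwise, take a small $v\ne0$ orthogonal to its image, and the single data point $\operatorname{Exp}_p(v)$. Then $\nabla(f\circ\varphi)(\theta)=-M^\top v=0$, so the distance is never halved.

Now consider any problem (1) with $p_{opt}=p$, and let $\mathcal H$ be the Hessian of $f$ at $p$. The update map is $C^1$, fixes $\theta$, and has derivative $I-\eta M^\top\mathcal HM$ there. So the derivative of $\theta_0\mapsto\varphi(\theta_T)$ at $\theta$ is

$$M(I-\eta M^\top\mathcal HM)^T=(I-\eta MM^\top\mathcal H)^TM,$$

where the exponent $T$ is a power. Apply Definition 2 to $\theta_0=\theta+tv$ and let $t\to0$. Since $M$ is onto, $(I-\eta MM^\top\mathcal H)^T$ has norm at most $\frac12$.

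Each eigenvalue $\mu$ of $\eta MM^\top\mathcal H$ is positive and thus satisfies $|1-\mu|^T\le\frac12$. By Bernoulli's inequality,

$$1/(2T)\le\mu\le2. \tag{10}$$

The problem with the single data point $p$ has $\mathcal H=I$, which gives the lemma. ∎

*Proof of Theorem 2.* We may assume that $T$ is finite. By Lemma 2, Lemma 1 applies with $\sigma_+/\sigma_-=2\sqrt T$. Since $(n-1)/m<1$, this gives $T\ge e^{2\alpha-6}/(4D^2)$.

For the second bound, fix $\theta$ over $o$. For a unit vector $u$, the data $\operatorname{Exp}_o(\pm Du)$ have barycenter $o$ and Hessian

$$\mathcal H_u=uu^\top+D\coth D\,(I-uu^\top).$$

By (10),

$$\tfrac1{2T}(MM^\top)^{-1}\preceq\eta\mathcal H_u\preceq2(MM^\top)^{-1}.$$

Evaluate these forms on a unit vector $v$, taking $u=v$ on the left and $u\perp v$ on the right. We get $D\coth D\le4T$. ∎

*Proof of Proposition 1.* The descent inequality gives

$$|\theta_{t+1}-\theta_t|^2\le\tfrac2L\big(F_q(\theta_t)-F_q(\theta_{t+1})\big).$$

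Since $F_q(\theta_0)\le D^2/2$, summation and the Cauchy–Schwarz inequality give $|\theta_T-\theta_0|\le D\sqrt{T/L}$.

A nonnegative function with $L$-Lipschitz gradient satisfies $|\nabla F_q|^2\le2LF_q$. Hence $d(\varphi(\cdot),q)=\sqrt{2F_q}$ is $\sqrt L$-Lipschitz. The open ball of radius $1/\sqrt L$ about $\theta_T$ is therefore mapped into the open ball of radius $2$ about $q$.

By (5) with $a=4$, at least $e^{(n-1)(D-4)}$ of these Euclidean balls are disjoint. All lie within $(1+D\sqrt T)/\sqrt L$ of $\theta_0$. Comparing volumes completes the proof. ∎

### B.2 Barycenter Problems

*Proof of Theorem 3.*

**Choice of parameters.** Let $C$ be the constant of Theorem 1. For a large absolute constant $C_1$, put

$$N=(mD)^{C_1},\qquad\log b=\log N+\sqrt{\alpha\log N},\qquad E=b^C,\qquad R=D+4\log E+4 .$$

Since $\alpha\le D$, we have $\log b\le D+2\log N$, and so $CmR\le15C^2C_1(mD)^2$. As $mD\ge6$, this is at most $N$ when $C_1$ is large. Let $\varphi$ be given by Theorem 1.

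We have $(n-1)R/m\le\alpha+O(\log b)$, $\log N\le\log b$, and $\alpha\log N/\log b\le\log b$. Hence

$$\log K\le\alpha+O(\log b). \tag{11}$$

Put $L=7RE^2K^2$ and $\eta=1/(8E^4L)$.

**Smoothness.** Let $F=f\circ\varphi$. On $B_R$ we have $\|\operatorname{grad}f\|\le2R$ and $0\preceq\operatorname{Hess}f\preceq3R\,I$. Moreover,

$$\partial^2F(v,v)=\operatorname{Hess}f(Mv,Mv)+\big\langle\operatorname{grad}f,\ \partial^2\varphi(v,v)+\Gamma(Mv,Mv)\big\rangle .$$

Over $B_R$, Theorem 1 therefore gives

$$|\partial^2F|\le3RE^2K^2+2R(EK^2+E^2K^2)\le L.$$

The same bound holds for $F_o=\frac12d(\varphi(\cdot),o)^2$, which comes from a special case of (1).

Suppose that $p_t\in B_{R-1}$. The step from $\theta_t$ has length at most $2\eta REK$. While the segment is over $B_R$, its image has length at most $2\eta RE^2K^2<1$. So the whole segment lies over $B_R$, and $d(p_t,p_{t+1})<1$. In particular, Taylor's inequality with constant $L$ applies to $F$ and $F_o$ along this step.

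**The iterates stay in $B_{R-1}$.** Let $r=d(o,p_t)\le R-1$. If $r\le R-2$, then $p_{t+1}\in B_{R-1}$ by the previous paragraph. Otherwise $r\ge D+4\log E+2$.

In that case, let $u$ be the outward unit radial vector at $p_t$. Seen from $p_t$, the ball $B_D$ lies within an acute angle $\vartheta$ of $-u$, where

$$\sin\vartheta=\sinh D/\sinh r\le e^{-2}E^{-4}.$$

The gradient of each term of (1) thus lies in the convex cone of half-angle $\vartheta$ about $u$, and so does $g=\operatorname{grad}f(p_t)$. We may therefore write

$$g=au+g_\perp,\qquad a>0,\qquad g_\perp\perp u,\qquad\|g_\perp\|\le a/(2E^4).$$

In particular $\|g\|^2\le2R\cdot2a$. With $\kappa$ as in Theorem 1 at $\theta_t$,

$$\nabla F_o\cdot\nabla F=r\langle MM^\top u,g\rangle\ge r\kappa^2\Big(\frac a{E^2}-E^2\|g_\perp\|\Big)\ge\frac{r\kappa^2a}{2E^2},\qquad|\nabla F|^2\le4RE^2\kappa^2a .$$

Using $\eta L=1/(8E^4)$ and $r\ge R/2$, we get

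$$F_o(\theta_{t+1})-F_o(\theta_t)\le-\eta\,\nabla F_o\cdot\nabla F+\frac{L\eta^2}2|\nabla F|^2\le\frac{\eta\kappa^2a}{E^2}\Big(-\frac r2+\frac R4\Big)\le0 .$$

So $p_{t+1}\in B_{R-1}$ in this case too. By induction, all iterates lie over $B_{R-1}$.

**Linear convergence.** We use the standard Polyak–Łojasiewicz argument [9]. Strong convexity gives $\|g\|^2\ge2(f(p_t)-f(p_{opt}))$. All scales are at least $1/E$, so $|\nabla F|\ge\|g\|/E$. Since $\eta\le1/L$,

$$f(p_{t+1})\le f(p_t)-\frac\eta2|\nabla F|^2\le f(p_t)-\frac\eta{E^2}\big(f(p_t)-f(p_{opt})\big).$$

This is the claimed contraction, with $\tau=E^2/\eta=56RE^8K^2$. By (11) and $R\le b$, we have $\log\tau\le2\alpha+O(\log b)$, which is the stated bound.

Finally, the Hessian bounds on $f$ give

$$d(p_t,p_{opt})^2\le2\big(f(p_t)-f(p_{opt})\big)\le3R\,e^{-t/\tau}\,d(p_0,p_{opt})^2 .$$

Hence $T(\varphi,\eta)\le\lceil\tau\log(12R)\rceil$. ∎

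*Proof of Corollaries 1 and 2.* Corollary 1 follows on dividing (3) by $D$.

For Corollary 2, the condition $m=\Omega(nD/\log D)$ is equivalent to $\alpha=O(\log D)$, and Theorem 2 shows that it is necessary. Conversely, $T^*$ does not increase with $m$, because unused parameters can be added. We may thus replace $m$ by $\min\{m,\lceil nD\rceil\}$. This keeps $\alpha=O(\log D)$ and makes $\log(mD)=O(\log D)$. Theorem 3 then gives $T^*\le D^{O(1)}$. ∎
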